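\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Blockchain Participation Games with Retraction and Unequal Users:\\
Tight Reward Bounds and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the participation games of Chaidos, Kiayias and Markakis, a blockchain advances when at least $k$ randomly selected users contribute. When users may retract, that is, collect the reward without doing the work, the known characterizations for these games concern pure strategies and identical users. We allow arbitrary selection probabilities, any public value $v\ge0$, and mixed or correlated play.

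We give an explicit number $r^*$, computable in polynomial time, such that some non-empty group of the most frequently selected users is the set of contributors of a pure equilibrium if and only if the reward $r$ is at least $r^*$. Our main result limits what any other equilibrium can save. For $v=0$, no non-trivial correlated equilibrium exists below $\frac34r^*$, and the constant $\frac34$ is optimal. The same bound holds for $r+v$ whenever no selection probability exceeds $r/(r+v)$, and a weaker explicit bound holds without this restriction. If either of the two costs of the model is zero, $r^*$ is the exact boundary. If both are positive, deciding whether a non-trivial Nash equilibrium exists is NP-complete for pure strategies, already with $v=0$, and NP-hard for mixed strategies, with $v=r$.
\end{abstract}

\section{Introduction}

A permissionless blockchain cannot order anyone to run it, so its rewards must make running it worthwhile. Chaidos, Kiayias and Markakis \cite{CKM} model this problem as a \emph{participation game}. Each user decides whether to pay a cost $\alpha$ to join. A lottery makes each participant $i$ eligible with probability $q_i$, and the system makes progress if at least $k$ eligible users do their task. Progress triggers a reward $r$ and is worth $v$ to everybody. If the protocol does not record who did the task, a participant may also \emph{retract}: she keeps her claim to the reward and saves the cost $\beta$ of the task.

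For $k\ge2$ it is always an equilibrium for everyone to stay out, and the issue is which rewards sustain something better. The characterization theorem of \cite{CKM} settles this for pure strategies, equal $q_i$, $v=0$ and no retraction. There the only other candidate is the all-in profile, and it is an equilibrium exactly when $r$ reaches an explicit bound. The same paper relaxes the last three assumptions, one at a time.

In a proof-of-stake system with light bookkeeping, however, unequal stakes and retraction occur together. A contributor then needs enough fellow contributors to make the reward likely, but few enough that her own work still matters. Where this window lies depends on her stake, and there are exponentially many groups that might fit into the windows of all their members. Randomization adds further possibilities.

\subsection{Contribution}

We consider the following questions for the general game.
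\begin{quote}
\emph{Q1: How small can the reward be if some non-trivial equilibrium, pure, mixed or correlated, is to exist?}

\smallskip
\emph{Q2: What does a designer lose by considering only the pure equilibria in which the richest users contribute?}
\end{quote}
Here a richer user is one with a larger $q_i$, and we call the equilibria in Q2 \emph{prefix equilibria}.

Our main result is Theorem~\ref{thm:main}, which covers both payment rules of \cite{CKM}. Prefix equilibria exist exactly from an explicit reward $r^*$ onwards. Moreover, any non-trivial correlated equilibrium can be replaced by a prefix equilibrium after a bounded increase of the reward. No increase is needed if $\alpha\beta=0$. If $\max_iq_i\le r/(r+v)$, which always holds for $v=0$, it suffices to multiply $r+v$ by $4/3$. When only eligible users are paid, this factor improves to $4/(4-\max_iq_i)$. If we start from a Nash equilibrium, the probability of failing to make progress grows by a factor of at most $1/(1-\max_iq_i)$.

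For correlated equilibria the constant $4/3$ is optimal, even with identical users (Theorem~\ref{thm:tight}). For Nash equilibria, no exact criterion can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm:pure} and~\ref{thm:mixed}). Finally, Theorem~\ref{thm:structure} gives one inequality that extends several structural results of \cite{CKM} to unequal users and mixed strategies. Table~\ref{tab:overview} summarizes the results on existence.

\begin{table}[tbp]
\centering
\begin{tabular}{|l|p{9.3cm}|}
\hline
Setting & Non-trivial equilibria \\ \hline
All games & A prefix equilibrium exists if and only if $r\ge r^*$. \\ \hline
$\alpha=0$ or $\beta=0$ & Pure, mixed and correlated ones each exist if and only if $r\ge r^*$. \\ \hline
$\max_iq_i\le r/(r+v)$ & A correlated one requires $r+v\ge\frac34(r^*+v)$, and $\frac34$ is optimal. \\ \hline
$\alpha,\beta>0$, $k=2$ & Existence is NP-complete for pure equilibria ($v=0$) and NP-hard for mixed ones ($v=r$). \\ \hline
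\end{tabular}
\caption{Overview. The hardness results are for the rule that pays eligible users only.}
\label{tab:overview}
\end{table}

\subsection{Related work}

The model is that of \cite{CKM}. Besides the theorem described above, that paper proves a lower bound on the number of contributors for identical users and $v\le r$. It also shows that the richest users contribute when $v=\beta=0$, and it characterizes the equilibria with retraction for identical users and $v=0$. All of these results concern pure strategies.

The closest later work is by Zhang \cite{Zhang}, who charges the task cost before the lottery. He characterizes the pure equilibria of that model for identical users and any $v$, which covers the homogeneous game of \cite{CKM} with universal payments. For unequal users the two models differ. There he gives conditions for checking a given profile, and a cutoff theorem for equilibria without free riders. The latter uses a condition of the same form as our $q_i\le r/(r+v)$. Mixed strategies are left for future work.

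Discrete public good games go back to Palfrey and Rosenthal \cite{PR}, and Kalandrakis \cite{Kal} proves the existence of equilibria that are monotone in the players' costs. Chen, Tao and Yu \cite{CTY} show that the existence of a cooperative pure equilibrium is NP-complete in a deterministic threshold game with individual endowments and reward levels. Our reduction for pure equilibria shares their idea of forcing a sum of nearly equal numbers into a narrow window. In our setting the users differ only in their selection probabilities.

Pure equilibria have been compared with mixed and correlated ones in contract design \cite{BFN,DEFK}, where the principal may offer each agent a different payment. On the technical side, we use the linearity of an expectation in each success probability, a device familiar from Hoeffding \cite{Hoe}.

\section{A general model for participation games}
\label{sec:model}

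Let $N=[n]=\{1,\dots,n\}$ be the set of players. The parameters are as follows.
\begin{itemize}
\item Player $i$ is eligible with probability $q_i$, independently of everything else, where $1>q_1\ge\dots\ge q_n>0$.
\item Progress is made if at least $k$ eligible players contribute, where $1\le k\le n$. It is worth $v\ge0$ to every player.
\item Participation costs $\alpha\ge0$, and an eligible player who contributes pays a further $\beta\ge0$. We assume $\alpha+\beta>0$.
\item If progress is made, a reward $r>0$ goes to each eligible participant (\emph{eligibility payments}) or to each participant (\emph{universal payments}). We set $\omega_i=q_i$ under the first rule and $\omega_i=1$ under the second, and we write $R=r+v$.
\end{itemize}
Before the lottery, each player chooses to \emph{abstain}, to \emph{contribute} (participate and do the task if eligible), or to \emph{free ride} (participate and retract). The games without retraction have $\beta=0$. Free riding is then never better than contributing, and our proofs apply whether or not it is allowed.

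A \emph{correlated equilibrium} is a distribution over pure profiles under which a player who learns only her own action cannot gain by changing it. Nash equilibria are the case of product distributions, and they may be mixed unless we say otherwise. An equilibrium is \emph{non-trivial} if someone contributes with positive probability. A \emph{prefix equilibrium} is a pure Nash equilibrium whose set of contributors is $[m]$ for some $m\ge1$.

\subsection{Equilibrium constraints}

We identify random variables with their laws. For an integer-valued $Z\ge0$, let
\[
T(Z)=\Pr[Z\ge k],\qquad \pi(Z)=\Pr[Z=k-1],\qquad \sigma(Z)=\Pr[Z=k-2],
\]
and for real $w$ let $f_w=\pi+wT$. Let $X_S$ be the number of eligible players in $S\subseteq N$, and let $X_m=X_{[m]}$, with $X_0=0$. For $P\subseteq N$, a \emph{$P$-mixture} is a mixture of laws $X_S$ with $S\subseteq P$.

Suppose that the number of eligible contributors other than $i$ has law $Z$. The expected utilities of $i$ are then
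\[
\begin{array}{ll}
\text{abstain:}& vT(Z),\\
\text{free ride:}& vT(Z)+\omega_irT(Z)-\alpha,\\
\text{contribute:}& vT(Z)+\omega_irT(Z)-\alpha+q_i\,(R\pi(Z)-\beta).
\end{array}
\]
Hence her gain from contributing instead of abstaining is
\begin{equation}\label{eq:G}
G_i(Z)=\omega_irT(Z)+q_i(R\pi(Z)-\beta)-\alpha
=q_iRf_{w_i}(Z)-q_i\beta-\alpha,\qquad w_i=\frac{\omega_ir}{q_iR}.
\end{equation}

\begin{definition}
Player $i$ is \emph{willing against} $Z$ if contributing is a best response, that is, if $R\pi(Z)\ge\beta$ and $G_i(Z)\ge0$. A non-empty set $C$ is \emph{stable} if each $i\in C$ is willing against $X_{C\setminus i}$.
\end{definition}

Let $Z\oplus p$ denote $Z$ plus an independent Bernoulli variable with parameter $p$. Conditioning on that variable gives
\begin{equation}\label{eq:step}
T(Z\oplus p)=T(Z)+p\,\pi(Z),\qquad
f_w(Z\oplus p)=f_w(Z)+p\,\bigl(\sigma(Z)-(1-w)\pi(Z)\bigr).
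\end{equation}
The next properties follow directly from \eqref{eq:G} and \eqref{eq:step}. The last one extends a computation in \cite[Section 2.4]{CKM}.

\begin{fact}\label{fact}
\begin{enumerate}
\item[(a)] A player who is willing against several laws is willing against their mixtures.
\item[(b)] If $j$ is willing against $Z$ and $q_i\ge q_j$, then $i$ is willing against $Z$.
\item[(c)] Willingness is preserved if $r$ and $R$ both weakly increase. It is unchanged if $r,R,\alpha,\beta$ are multiplied by a common positive number.
\item[(d)] If someone is willing against $Z$, then $\Pr[Z\ge k-1]>0$. In particular, a stable set has at least $k$ members.
\item[(e)] For all players $i,j$ and every law $W$,
\[
G_i(W\oplus q_j)-G_j(W\oplus q_i)=(q_i-q_j)\cdot
\begin{cases}
rT(W)+R\pi(W)-\beta&\text{(eligibility payments)},\\
v\pi(W)-\beta&\text{(universal payments)}.
\end{cases}
\]
\end{enumerate}
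\end{fact}

A \emph{Bernoulli sum} is a sum of independent Bernoulli variables with parameters in $[0,1)$. For such a sum $X$, we have $\pi(X)>0$ exactly when at least $k-1$ parameters are positive. We write $X\preceq X'$ if $X'$ arises from $X$ by raising parameters, where zero parameters may be appended first. Define
\[
y(X)=1-\sigma(X)/\pi(X)\ \le\ 1,
\]
with $y(X)=-\infty$ if $\pi(X)=0$. By \eqref{eq:step}, for $p>0$,
\begin{equation}\label{eq:sign}
f_w(X\oplus p)<f_w(X)\iff y(X)>w .
\end{equation}
When $\pi(X)>0$, the increment of $f_w$ is exactly $p\,\pi(X)(w-y(X))$.

\section{Equilibrium analysis for arbitrary selection probabilities}
\label{sec:main}

For $k\le m\le n$ and $i\le m$, let $T_{m,i}=T(X_{[m]\setminus i})$ and $\pi_{m,i}=\pi(X_{[m]\setminus i})>0$. Define
\begin{equation}\label{eq:rstar}
r^*=\min_{k\le m\le n}\ \max_{i\le m}\ \max\left\{\frac{\beta}{\pi_{m,i}}-v,\ \
\frac{\alpha+q_i\beta-q_iv\pi_{m,i}}{\omega_iT_{m,i}+q_i\pi_{m,i}}\right\}.
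\end{equation}
This number does not depend on $r$. It can be computed in polynomial time, since the law of $X_S$ is obtained by $|S|$ convolutions. We also set
\[
\rho=\frac4{4-\omega_1}\le\frac43,\qquad
r^+=\begin{cases}
r&\text{if }\alpha\beta=0,\\
\max\{\rho(r+v)-v,\ \rho q_1(r+v)\}&\text{otherwise}.
\end{cases}
\]

\begin{theorem}[Characterization]\label{thm:main}
The following hold under either payment rule.
\begin{enumerate}
\item[(i)] A prefix equilibrium exists if and only if $r\ge r^*$. In that case the longest stable prefix is the set of contributors of one.
\item[(ii)] If a non-trivial correlated equilibrium exists at reward $r$, then $r^*\le r^+$.
\item[(iii)] Suppose that a non-trivial Nash equilibrium at reward $r$ fails to make progress with probability $\varphi$. Then, at every reward $r'\ge r^+$, the prefix equilibrium with the most contributors fails with probability at most $\varphi/(1-q_1)$.
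\end{enumerate}
\end{theorem}

\begin{proof}
The lemmas used here are proved in Section~\ref{sec:lemmas}.

(i) Solving the willingness constraints for $r$ shows that $[m]$ is stable exactly when $r$ is at least the $m$-th term of the minimum in \eqref{eq:rstar}. So a stable prefix exists if and only if $r\ge r^*$. The contributors of a prefix equilibrium form a stable prefix. Conversely, let $[m]$ be the longest stable prefix. By Lemma~\ref{lem:entry} and Fact~\ref{fact}(b), no player outside $[m]$ is willing against $X_m$. Give each of these players a best response against $X_m$. None of them contributes, so their choices do not affect anyone else, and we obtain an equilibrium.

(ii) Call a player \emph{active} if she contributes with positive probability, and let $j$ be the largest active index. For $i\le j$, let $i'$ be the least active index with $i'\ge i$. Let $Z_i$ be the law that $i'$ faces, conditional on her action being to contribute. Then $i'$ is willing against $Z_i$, and hence so is $i$. Since either $i=i'$ or $i$ is inactive, $Z_i$ is a $([j]\setminus i)$-mixture. These are the laws required by Lemma~\ref{lem:round}.

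We claim that there is an $m\le j$ such that
\begin{equation}\label{eq:claim}
[m]\text{ is stable at every reward }r'\ge r^+,\qquad\text{and}\qquad T(Z_j)\le T(X_m).
\end{equation}
If $\alpha\beta=0$, this follows from Lemma~\ref{lem:round} and Fact~\ref{fact}(c). Otherwise, consider the game with reward $\tilde r=\max\{r,q_1R\}$ and public value $R-\tilde r\ge0$. Each $i\le j$ remains willing against $Z_i$ in this game, and Lemma~\ref{lem:round} applies to it. By Fact~\ref{fact}(c), the resulting prefix is stable at the original costs whenever $r'\ge\rho\tilde r$ and $r'+v\ge\rho R$. Both inequalities hold for $r'\ge r^+$, because $\rho R-v\ge\rho r$. This proves \eqref{eq:claim}, and so $r^*\le r^+$.

(iii) At a Nash equilibrium the actions are independent, so the number of eligible contributors has law $Z_j\oplus p$ for some $p\le q_j$. Take $m$ from \eqref{eq:claim}. Lemma~\ref{lem:tangent}, with $P=[j]$, $V=X_m$ and $w=0$, gives
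\[
1-\varphi=T(Z_j)+p\,\pi(Z_j)\le T(X_m)+p\,\pi(X_m)+\bigl(1-p\,y(X_m)\bigr)\bigl(T(Z_j)-T(X_m)\bigr).
\]
The last term is at most zero, and $\pi(X_m)\le1-T(X_m)$. Hence $\varphi\ge(1-q_1)(1-T(X_m))$. The longest stable prefix at reward $r'$ contains $[m]$, so it fails with probability at most $1-T(X_m)$.
\end{proof}

If $\alpha\beta=0$, the theorem says that non-trivial pure, mixed and correlated equilibria exist for the same rewards, namely $r\ge r^*$. If $q_1\le r/(r+v)$, then $\rho q_1R\le\rho r\le\rho R-v$, and part (ii) yields
\[
r^*+v\ \le\ \rho\,(r+v)\ \le\ \tfrac43(r+v).
\]
With eligibility payments, part (ii) also gives $r^*\le r+\frac43q_1(r+v)$ for every $v$. Thus the undecided range of rewards is narrow when each user is rarely selected.

\subsection{Tightness of the bound}

\begin{theorem}\label{thm:tight}
Let $k\ge2$ and $q=\frac{2k-2}{2k-1}$. Under either payment rule, there is a game with $v=0$ and all $q_i=q$ that has a non-trivial correlated equilibrium at $r=1$, while $r^*\ge4/(4-q)$. Hence Theorem~\ref{thm:main}(ii) is attained for every $k\ge2$ under eligibility payments, and the constant $4/3$ is optimal under both rules.
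\end{theorem}

\begin{proof}
Let $n=k+1$ and $b=q^{k-1}$. Then $T(X_{k-1})=0$, $\pi(X_{k-1})=b$ and $\sigma(X_{k-1})=b/2$. Put $t=2q/(4-q)<q$ and $Z=X_{k-1}\oplus t$, and choose
\[
\beta=\pi(Z)=b(1-t/2),\qquad \alpha=\omega_1T(Z)=\omega_1tb .
\]
At $r=1$, a player who faces $Z$ is indifferent among the three actions.

Give weight $kt$ to the all-in profile, and weight $q-t$ to each of the $n$ profiles in which one player free rides and the others contribute. Normalize these weights to a distribution. A contributor faces $X_k$ with probability $t/q$ and $X_{k-1}$ otherwise, so she faces $Z$. A free rider faces $X_k$. Since $\pi(X_k)=b(1-q/2)<\beta$ and $\omega_1T(X_k)=\omega_1qb>\alpha$, free riding is her best response. So we have a correlated equilibrium.

Stability of $[k]$ requires $q(rb-\beta)\ge\alpha\ge qtb$, and hence $r\ge1+t/2=4/(4-q)$. Stability of $[k+1]$ requires $r\ge\beta/\pi(X_k)=(1-t/2)/(1-q/2)=4/(4-q)$. Finally, $q\to1$ as $k\to\infty$.
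\end{proof}

A gap appears with independent randomization too.

\begin{example}\label{ex}
Take eligibility payments with $n=3$, $k=2$, all $q_i=3/4$, $v=0$, $\alpha=9$ and $\beta=12$. Two contributors need $r\ge32$ in order not to abstain, and three need $r\ge32$ in order not to retract. So no non-trivial pure equilibrium exists below $r^*=32$. Now let $r=27$, and let everyone contribute with probability $8/9$ and abstain otherwise. Each player faces $T=\pi=4/9$ and gets utility zero from every action, so this is a Nash equilibrium.
\end{example}

\subsection{The structure of the remaining equilibria}

A Nash equilibrium can pass over a user who is at least as rich as some contributor only if the contributors have enough total weight.

\begin{theorem}\label{thm:structure}
Let $k\ge2$. Put $\gamma=1$ if $\beta>0$, and $\gamma=v/(r+v)$ if $\beta=0$. Let $C$ be the set of players who contribute with positive probability at a non-trivial Nash equilibrium, and let $C^\circ$ consist of its $|C|-k+1$ richest members. Then either $C=\{i:q_i\ge\bar q\}$ for some $\bar q$, or
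\[
\gamma\sum_{i\in C^\circ}\frac{q_i}{1-q_i}\ \ge\ k-1 .
\]
\end{theorem}

\begin{proof}
Let $j=\max C$. If the first alternative fails, some $l\notin C$ has $q_l\ge q_j$. Player $j$ is willing against the Bernoulli sum $Z\preceq X_{C\setminus j}$ that she faces. By Fact~\ref{fact}(b) and (d), $l$ is willing against $Z$ and $\pi(Z)>0$.

Player $l$ faces $Z\oplus p$ for some $p>0$ and does not contribute. Therefore $R\pi(Z\oplus p)\le\beta$ or $G_l(Z\oplus p)\le0$. So $f_w(Z\oplus p)\le f_w(Z)$, with $w=0$ in the first case and $w=w_l\ge r/R$ in the second. The first case cannot occur if $\beta=0$. In all cases $y(Z)\ge1-\gamma$, and Lemma~\ref{lem:mono} gives $\sigma(X_{C\setminus j})\le\gamma\,\pi(X_{C\setminus j})$.

Let $o_i=q_i/(1-q_i)$, and let $e_s$ be the elementary symmetric polynomial of degree $s$ in $(o_i)_{i\in C\setminus j}$. The last inequality says that $0<e_{k-2}\le\gamma e_{k-1}$. The claim now follows from
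\[
(k-1)e_{k-1}=\sum_{S\subseteq C\setminus j,\ |S|=k-2}\Bigl(\prod_{i\in S}o_i\Bigr)\sum_{i\in(C\setminus j)\setminus S}o_i\ \le\ e_{k-2}\sum_{i\in C^\circ}o_i .\qedhere
\]
\end{proof}

\paragraph{Discussion and comparisons with \cite{CKM}.}
Let $k\ge2$. For $v=\beta=0$ we have $\gamma=0$, so the first alternative always holds, as shown for pure equilibria in \cite[Section 2.4]{CKM}. If in addition all $q_i=q$, then $C=N$, and under eligibility payments $r^*=\alpha/(q\Pr[X_{n-1}\ge k-1])$. This recovers the characterization theorem of \cite[Section 2.2]{CKM}.

For identical users, $\gamma>0$ and $C\ne N$, Theorem~\ref{thm:structure} gives $|C|\ge(k-1)\bigl(1+\frac{1-q}{\gamma q}\bigr)$. The cases $\gamma\le1/2$ and $\gamma=1$ yield the bounds $(2-q)(k-1)/q$ and $(k-1)/q$ of \cite[Sections 2.3 and 3.2]{CKM}.

\subsection{Supporting lemmas for Theorems~\ref{thm:main} and~\ref{thm:structure}}
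\label{sec:lemmas}

The first lemma says that a poorer player who joins voluntarily drives nobody out.

\begin{lemma}\label{lem:entry}
If $[m]$ is stable, $m<n$, and player $m+1$ is willing against $X_m$, then $[m+1]$ is stable.
\end{lemma}

\begin{proof}
Let $i\le m$. She is willing against $X_{[m]\setminus i}$ by stability, and against $X_m$ by Fact~\ref{fact}(b). The law $X_{[m+1]\setminus i}$ is the mixture of these two with weights $1-q_{m+1}/q_i$ and $q_{m+1}/q_i$, so Fact~\ref{fact}(a) applies.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $X,X'$ be Bernoulli sums. If $X\preceq X'$, then $y(X)\le y(X')$. If $y(X)\le0$, then $y(X\oplus p)\le p$ for all $p\in[0,1)$.
\end{lemma}

\begin{proof}
For the first claim we may assume that $\pi(X)>0$. We raise one parameter at a time, which keeps $\pi$ positive. By Newton's inequalities \cite[Section 2.22]{HLP}, every Bernoulli sum $W$ satisfies $\Pr[W=s]^2\ge\Pr[W=s-1]\Pr[W=s+1]$ for all $s$. So for $p\le p'$,
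\[
\sigma(W\oplus p)\pi(W\oplus p')-\sigma(W\oplus p')\pi(W\oplus p)
=(p'-p)\bigl(\sigma(W)^2-\pi(W)\Pr[W=k-3]\bigr)\ge0,
\]
and $\sigma/\pi$ does not increase. For the second claim, $y(X)\le0$ gives $\pi(X)\le\sigma(X)$, and so $\pi(X\oplus p)\le\sigma(X)$. Hence $\sigma(X\oplus p)\ge(1-p)\sigma(X)\ge(1-p)\pi(X\oplus p)$.
\end{proof}

The next lemma lets us compare an arbitrary, possibly random, set of contributors with a prefix.

\begin{lemma}\label{lem:tangent}
Let $P\subseteq N$, let $P_s$ consist of the $s$ smallest indices of $P$, and let $Z$ be a $P$-mixture. Then $Z$ is a mixture of $X_{P_0},\dots,X_{P_{|P|}}$. Moreover, if $V=X_{P_s}$ has $\pi(V)>0$, then for every real $w$,
\begin{equation}\label{eq:tangent}
f_w(Z)-f_w(V)\le\bigl(w-y(V)\bigr)\bigl(T(Z)-T(V)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
If $S\subseteq P$ is not one of the sets $P_s$, choose $i\in P\setminus S$ and $l\in S$ with $i<l$. As $q_l\le q_i$, the law $X_S$ is a mixture of $X_{S\setminus l}$ and $X_{(S\setminus l)\cup\{i\}}$. Both sets have a smaller sum of indices than $S$, so the first claim follows by induction.

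By \eqref{eq:step} and Lemma~\ref{lem:mono}, the function $f_{y(V)}$ is non-decreasing along $X_{P_0},\dots,X_{P_s}$ and non-increasing afterwards. The first claim therefore gives $f_{y(V)}(Z)\le f_{y(V)}(V)$, which is equivalent to \eqref{eq:tangent}.
\end{proof}

We come to the central step. Each player may be willing against a different law, and we must find one prefix that suits all of its members.

\begin{lemma}\label{lem:round}
Let $j\in N$, and suppose that every $i\le j$ is willing against some $([j]\setminus i)$-mixture $Z_i$. If $\alpha\beta=0$, let $\tau=1$. Otherwise let $\tau=\rho$ and assume that $r\ge q_1R$. Then the game with costs $\alpha/\tau$ and $\beta/\tau$ has a stable prefix $[m]$ with $m\le j$ and $T(Z_j)\le T(X_m)$.
\end{lemma}

\begin{proof}
Let $\theta=\beta/(\tau R)$. The hypothesis says that
\begin{equation}\label{eq:witness}
\pi(Z_i)\ge\tau\theta\qquad\text{and}\qquad q_iRf_{w_i}(Z_i)\ge\alpha+q_i\beta\qquad\text{for all }i\le j .
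\end{equation}
From now on, willingness, stability and $G_i$ refer to the reduced costs. Each $i$ is still willing against $Z_i$. In Steps 1--3 we find a stable prefix $[m]$, with $m\le j$, such that
\begin{equation}\label{eq:star}
m=j,\qquad\text{or}\qquad\pi(X_m)<\theta,\qquad\text{or}\qquad j\text{ is willing against }X_{m-1}.
\end{equation}
Step 4 then yields the bound on $T(Z_j)$.

\medskip\noindent\emph{Step 1: the case $\beta=0$.}
By Lemma~\ref{lem:tangent}, $Z_j$ is a mixture of $X_0,\dots,X_{j-1}$. So $G_j(X_{m-1})\ge0$ for some $m\in[j]$. Then $j$, and hence $m$, is willing against $X_{m-1}$. For $i<m$, Fact~\ref{fact}(e) with $W=X_{[m-1]\setminus i}$ gives $G_i(X_{[m]\setminus i})\ge G_m(X_{m-1})\ge0$. Thus $[m]$ is stable and satisfies \eqref{eq:star}.

\medskip\noindent\emph{Step 2: prefixes in which nobody retracts.}
Let $\beta>0$, and write $Y_m=X_{[m]\setminus1}$. Applying Lemma~\ref{lem:tangent} to $Z_1$ shows that there is a least $\ell\in[j]$ with $\pi(Y_\ell)\ge\theta$. We claim that $\pi(X_{[\ell]\setminus i})\ge\theta$ for all $i\le\ell$.

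If $k=1$, then $\ell=1$ and the claim is immediate. If $k\ge2$, then $\ell\ge2$ and $\pi(Y_\ell)>\pi(Y_{\ell-1})$, so $y(Y_{\ell-1})\le0$. For $1<i\le\ell$, the sum $W=X_{[\ell]\setminus\{1,i\}}$ satisfies $W\preceq Y_{\ell-1}$. Hence $y(W)\le0$, and by \eqref{eq:step},
\[
\pi(X_{[\ell]\setminus i})=\pi(W\oplus q_1)\ge\pi(W\oplus q_i)=\pi(Y_\ell)\ge\theta .
\]
This proves the claim. Since $X_{\ell-1}=Y_{\ell-1}\oplus q_1$, Lemma~\ref{lem:mono} also gives
\begin{equation}\label{eq:yl}
y(X_{\ell-1})\le q_1\qquad\text{if }k\ge2 .
\end{equation}

Let $u$ be the least index in $\{\ell,\dots,j\}$ such that $u=j$ or $\pi(X_u)<\theta$. In the game with $\alpha$ replaced by $0$, willingness means exactly $\pi\ge\theta$. Repeated use of Lemma~\ref{lem:entry} in that game gives
\begin{equation}\label{eq:pivot}
\pi(X_{[m]\setminus i})\ge\theta\qquad\text{for all }\ell\le m\le u\text{ and }i\le m .
\end{equation}
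If $\alpha=0$, then $[u]$ is stable and satisfies \eqref{eq:star}.

\medskip\noindent\emph{Step 3: the case $\alpha,\beta>0$.}
Here $\tau=\rho$ and $r/R\ge q_1$.

\smallskip
\emph{Case A: we have eligibility payments and $y(X_{u-1})>r/R$.}
Let $m\le u$ be least with $y(X_{m-1})>r/R$. If $k=1$, then $y\equiv1$ and $m=\ell=1$. If $k\ge2$, then $m>\ell$ by \eqref{eq:yl} and Lemma~\ref{lem:mono}.

By \eqref{eq:sign} and Lemma~\ref{lem:mono}, $X_{m-1}$ maximizes $f_{r/R}$ among $X_0,\dots,X_n$. As $w_j=r/R$, Lemma~\ref{lem:tangent} gives $G_j(X_{m-1})\ge G_j(Z_j)\ge0$. Together with \eqref{eq:pivot}, this shows that $j$, and hence $m$, is willing against $X_{m-1}$.

Now let $i<m$. Then $m-1\ge\ell$, so $W=X_{[m-1]\setminus i}$ has $\pi(W)\ge\theta$ by \eqref{eq:pivot}. Fact~\ref{fact}(e) gives $G_i(X_{[m]\setminus i})\ge G_m(X_{m-1})\ge0$. By \eqref{eq:pivot} again, $[m]$ is stable, and it satisfies \eqref{eq:star}.

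\smallskip
\emph{Case B: all other situations.}
We show that $[u]$ is stable. It satisfies \eqref{eq:star} by the definition of $u$. Fix $i\le u$ and abbreviate
\[
V=X_{[u]\setminus i},\qquad b=\pi(V)\ge\theta>0,\qquad y=y(V),\qquad w=w_i,\qquad q=q_i .
\]
We have $y\le w$. Under universal payments this holds because $w=r/(qR)\ge1$. Under eligibility payments it holds because $V\preceq X_{u-1}$ and we are not in Case A. By \eqref{eq:G} and \eqref{eq:witness}, it suffices to prove
\begin{equation}\label{eq:goal}
f_w(Z_i)\le\rho f_w(V).
\end{equation}
Define $t$ by $T(Z_i)-T(V)=tb$. Applying \eqref{eq:tangent} with $P=[j]\setminus i$ to $f_w$ and to $f_0$ gives
\begin{equation}\label{eq:two}
f_w(Z_i)\le f_w(V)+tb(w-y),\qquad \rho\theta\le\pi(Z_i)\le b(1-ty).
\end{equation}
If $t\le0$, then \eqref{eq:goal} follows. So let $t>0$. Then $u<j$, since no $([j]\setminus i)$-mixture has a larger value of $T$ than $X_{[j]\setminus i}$. Therefore
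\[
b(1-qy)=\pi(X_u)<\theta\le b .
\]
It follows that $y>0$ and, by \eqref{eq:two}, that $ty\le1-\rho+\rho qy$. We also have $y(w-y)\le w^2/4$, $\ qw=\omega_ir/R\le\omega_1$ and $\rho\omega_1/4=\rho-1$. Hence
\[
ty(w-y)\le(1-\rho)(w-y)+\rho qw^2/4\le(1-\rho)(w-y)+(\rho-1)w=(\rho-1)y .
\]
So $t(w-y)\le\rho-1$. As $b\le f_w(V)$, the first inequality in \eqref{eq:two} now gives \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: extending the prefix.}
As long as $m<j$ and $j$ is willing against $X_m$, increase $m$ by one. This preserves \eqref{eq:star}, and it preserves stability by Fact~\ref{fact}(b) and Lemma~\ref{lem:entry}. If we stop at $m=j$, then $T(Z_j)\le T(X_m)$ is clear.

Otherwise $j$ is not willing against $X_m$. If $\pi(X_m)<\theta$, put $w=0$. If not, then $G_j(X_m)<0$, while $j$ is willing against $X_{m-1}$ by \eqref{eq:star}; in this case put $w=w_j$. Either way,
\[
f_w(X_m)<\min\{f_w(X_{m-1}),\,f_w(Z_j)\}.
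\]
By \eqref{eq:sign} and Lemma~\ref{lem:mono}, $y(X_m)\ge y(X_{m-1})>w$. Now \eqref{eq:tangent}, with $P=[j]$ and $V=X_m$, forces $T(Z_j)<T(X_m)$.
\end{proof}

\section{The complexity of an exact characterization}
\label{sec:hard}

When both costs are positive, Theorem~\ref{thm:main} leaves a range of rewards undecided. We show that deciding the existence of a non-trivial Nash equilibrium in this range is hard. Throughout this section payments go to eligible players, and the parameters are rationals written in binary.

Both reductions start from \textsc{Subset Sum}, which is NP-complete \cite{GJ}. Its input consists of positive integers $a_1,\dots,a_s$ and $B$, and it asks whether some subset of the $a_i$ has sum $B$. Let $A=\sum_ia_i$. We may assume that $s\ge3$, that $B\le A$, and that no $a_i$ equals $B$. Each number is represented by an \emph{item} player. There are also \emph{filler} players, for whom we set $a_i=0$. In the reductions we do not index the players in order of $q_i$.

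\begin{theorem}\label{thm:pure}
It is NP-complete to decide whether a game with retraction has a non-trivial pure Nash equilibrium, even for $k=2$ and $v=0$.
\end{theorem}

\begin{proof}
A pure profile can be checked in polynomial time. For hardness, let $r=1$ and $\eta=2^{-s}/(20sA^2)$. Take $s$ items and $s+1$ fillers, with $q_i=(1+\eta a_i)/2$. Define the costs by
\[
2^s\beta=s-(s-2)\eta(B+\tfrac12),\qquad 2^s(1-\beta-2\alpha)=1-\eta(B-\tfrac12).
\]
Then $s-0.1<2^s\beta<s$ and $0<2\alpha<1$.

Let $D$ be a set of $d\le2s$ players, and let $a(D)=\sum_{i\in D}a_i$. Writing $\pm x$ for an error of absolute value at most $x$, we have
\begin{align*}
2^d\sigma(X_D)&=\prod_{i\in D}(1-\eta a_i)=1-\eta\,a(D)\pm\eta/10,\\
2^d\pi(X_D)&=\sum_{i\in D}(1+\eta a_i)\prod_{l\in D\setminus i}(1-\eta a_l)=d-(d-2)\eta\,a(D)\pm\eta/10 .
\end{align*}
Indeed, in each product the terms of degree at least two in $\eta$ have total absolute value at most $(\eta A)^2\le\eta/(20s)$.

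Since $k=2$, we have $T+\pi=1-\sigma$. So player $i$ is willing against $X_D$ if and only if
\[
\pi(X_D)\ge\beta\qquad\text{and}\qquad\sigma(X_D)\le1-\beta-\alpha/q_i .
\]
For a filler the last bound equals $2^{-s}(1-\eta(B-\frac12))$. For an item it is larger by at most $\eta A\le2^{-s}/20$. We draw four conclusions.
\begin{enumerate}
\item[(a)] If $d\le s-1$, then $2^s\sigma(X_D)\ge2(1-\eta A)>1.05$, and nobody is willing.
\item[(b)] If $d\ge s+1$, then $2^s\pi(X_D)\le(s+1.1)/2<2^s\beta$, and nobody is willing.
\item[(c)] If $d=s-1$, then $2^s\pi(X_D)\ge2(s-1.1)>2^s\beta$.
\item[(d)] If $d=s$, the two conditions of a filler are equivalent to $a(D)\le B$ and $a(D)\ge B$ respectively, because $a(D)$ is an integer.
\end{enumerate}

The contributors of a non-trivial pure equilibrium form a stable set $C$. By (a) and (b), $|C|=s+1$. So $C$ contains a filler, and (d) gives $a(C)=B$.

Conversely, take items with sum $B$ and add fillers to obtain a set $C$ of size $s+1$. It contains a filler $l$, and all its fillers are willing by (d). For an item $i\in C$, let $W=X_{C\setminus\{i,l\}}$. We have $\pi(W)\ge\beta$ by (c), and $\pi(W\oplus q_i)\ge\beta$ by (d). As $q_l\le q_i$, it follows that $\pi(W\oplus q_l)\ge\beta$. Also $G_i(W\oplus q_l)\ge G_l(W\oplus q_i)\ge0$ by Fact~\ref{fact}(e). So $C$ is stable. By (b) no outsider is willing against $X_C$, and giving the outsiders best responses yields an equilibrium.
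\end{proof}

Mixed strategies do not remove the difficulty.

\begin{theorem}\label{thm:mixed}
It is NP-hard to decide whether a game with retraction has a non-trivial, possibly mixed, Nash equilibrium, even for $k=2$ and $v=r$.
\end{theorem}

In this reduction the subset is encoded by the players who randomize. The proof is in Appendix~\ref{app}.

\section{Conclusions and future research}

A designer who inspects at most $n$ prefixes finds the least viable reward exactly when $\alpha\beta=0$, and within a factor of $4/3$ when $v=0$, even if the users can correlate their actions. In general, deciding exactly which rewards sustain a non-trivial Nash equilibrium is NP-hard. Some questions remain open.
\begin{enumerate}
\item Our tight examples use correlation. For Nash equilibria with $v=0$, the best constant lies between $32/27$ (Example~\ref{ex}) and $4/3$.
\item We have not determined the complexity of the existence problem for mixed equilibria with $v=0$, or for correlated equilibria.
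\item Our reductions use numbers of high precision. They do not exclude an approximation scheme for the least reward that sustains a non-trivial pure equilibrium.
\end{enumerate}

\appendix

\section{Missing proofs from Section~\ref{sec:hard}}
\label{app}

\subsection{Proof of Theorem~\ref{thm:mixed}}

\paragraph{The game.}
Let $k=2$ and $r=v=1$. There is one \emph{large} player, with selection probability $3/4$. The \emph{small} players are $s$ items and $s+2$ fillers, so $n=2s+3$. Let $d_i=a_i/(2A)$ and $d^*=B/(2A)$, and let $d(S)=\sum_{i\in S}d_i\in[0,\frac12]$. For a sufficiently large absolute integer constant $K$, set
\[
\delta=\frac1{KnA},\qquad \varepsilon=\frac{\delta}{Kn^4},\qquad M=s+1-d^*-\delta,\qquad
\alpha=\frac{3\varepsilon}2,\qquad \beta=2\varepsilon(M-2\delta).
\]
The constants hidden in $O(\cdot)$ below are absolute and do not depend on $K$. For a small player $i$, put
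\[
c_i=\frac32-\frac\varepsilon4(M+d_i),\qquad q_i=\frac{\alpha}{c_i-\beta},
\qquad\text{so that}\qquad 1\le q_i/\varepsilon\le1+O(n\varepsilon).
\]
All these numbers have polynomial length.

Let $h=T+2\pi$. By \eqref{eq:G}, the gain of a small player $i$ from contributing instead of abstaining has the sign of $h-c_i$. For the large player it has the sign of $h-(\beta+4\alpha/3)=h-2\varepsilon(M+1-2\delta)$.

\paragraph{Best responses.}
Fix a mixed profile. Let $\varepsilon x_i$ be the probability that the small player $i$ is eligible and contributes, and let $\mu=\sum_ix_i=O(n)$. Let $\frac34-\Delta$ be the same probability for the large player, where $\Delta\ge0$.

A Bernoulli sum $Y$ with mean $\varepsilon\nu$, where $\nu=O(n)$, has $\Pr[Y=1]=\varepsilon\nu+O(n^2\varepsilon^2)$ and $\Pr[Y\ge2]=O(n^2\varepsilon^2)$. Hence
\begin{equation}\label{eq:h}
h(Y\oplus p)=2p+(2-3p)\varepsilon\nu+O(n^2\varepsilon^2).
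\end{equation}

The large player faces $T=O(n^2\varepsilon^2)<\alpha$, so she strictly prefers abstaining to free riding. By \eqref{eq:h} with $p=0$, her gain from contributing is a positive multiple of
\begin{equation}\label{eq:large}
\mu-M-1+2\delta+O(n^2\varepsilon).
\end{equation}

For a small player $i$, equation \eqref{eq:h} with $\nu=\mu-x_i$ gives
\[
h-c_i=-\Delta(2-3\varepsilon\nu)+\frac\varepsilon4(M+d_i-\mu+x_i)+O(n^2\varepsilon^2).
\]
So if some small player is willing, then $\Delta=O(n\varepsilon)$. Whenever $\Delta=O(n\varepsilon)$, every small player faces $\pi\ge1/2$, and so she strictly prefers contributing to free riding. Her gain from contributing instead of abstaining is then a positive multiple of
\begin{equation}\label{eq:small}
\frac4\varepsilon(h-c_i)=x_i+d_i-E+O(n^2\varepsilon),\qquad\text{where }E=\mu-M+8\Delta/\varepsilon .
\end{equation}

\paragraph{From an equilibrium to a subset.}
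Consider a non-trivial Nash equilibrium. By Fact~\ref{fact}(d), at least two players contribute with positive probability, and one of them is small. So $\Delta=O(n\varepsilon)$, and the large player contributes with positive probability. By \eqref{eq:large},
\[
\mu\ge M+1-2\delta-O(n^2\varepsilon)>s+1 .
\]
The items alone supply less than $s+1$, so some filler is willing. Then \eqref{eq:small} gives $E\le1+O(n^2\varepsilon)$. Since $E\ge\mu-M$, we conclude that
\[
E=1+O(\delta),\qquad \mu=s+2-d^*+O(\delta).
\]

Let $S$ be the set of small players who contribute with probability strictly between $0$ and $1$. They are indifferent between contributing and abstaining, so \eqref{eq:small} gives $x_i=1-d_i+O(\delta)$ for $i\in S$. Every other small player has $x_i=0$ or $x_i=1+O(\delta)$. Summing over the small players shows that $d(S)-d^*$ is within $O(n\delta)<1/(2A)$ of an integer. But $d(S)-d^*$ is a multiple of $1/(2A)$ of absolute value at most $1/2$. So it is zero, and the items in $S$ have sum $B$.

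\paragraph{From a subset to an equilibrium.}
Let $S$ be a set of items with sum $B$, and let $g=|S|$. Our assumptions on the instance give $2\le g\le s$. Let the large player and $s+2-g$ fillers contribute, let the players of $S$ mix between contributing and abstaining, and let everyone else abstain. Thus $\Delta=0$. Put
\[
E^*=1-\frac{\delta}{g-1},\qquad x_i=E^*-d_i+z_i\quad(i\in S),\qquad\text{where }\|z\|_\infty\le\frac{\delta}{2n}.
\]
Then $0<x_i<1$, so these are valid strategies. By the choice of $M$,
\[
E=\mu-M=E^*+\sum_{l\in S}z_l+O(n^2\varepsilon).
\]
Hence, for $i\in S$, the quantity \eqref{eq:small} equals $e_i(z)-\sum_{l\in S\setminus i}z_l$, where $e_i$ is continuous and $|e_i(z)|\le K_0n^2\varepsilon$ for an absolute constant $K_0$.

All players of $S$ are exactly indifferent if $(J-I)z=e(z)$, where $J$ is the $g\times g$ all-ones matrix. The inverse $(J-I)^{-1}=\frac1{g-1}J-I$ has absolute row sums at most $2$. So the continuous map $z\mapsto(J-I)^{-1}e(z)$ sends the cube $\|z\|_\infty\le2K_0n^2\varepsilon$ into itself, and for large $K$ this cube lies in the range allowed above. By Brouwer's theorem the map has a fixed point, and there $E=E^*+O(n^3\varepsilon)$.

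It remains to check the other players, using $n^3\varepsilon=\delta/(Kn)$.
\begin{itemize}
\item For a contributing filler, \eqref{eq:small} equals $\delta/(g-1)+O(n^3\varepsilon)>0$.
\item For an abstaining small player, \eqref{eq:small} equals $d_i-1+O(\delta)<0$.
\item For the large player, \eqref{eq:large} equals $2\delta-\delta/(g-1)+O(n^3\varepsilon)>0$.
\end{itemize}
So the profile is a non-trivial Nash equilibrium. \qed

\end{document}
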